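# Polynomially Searchable ATSP Neighborhoods That Dominate Almost All Tours

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutin and Yeo proved that, unless NP $\subseteq$ P/poly, no polynomial time searchable neighborhood for the Asymmetric Traveling Salesman Problem (ATSP) on $n$ vertices contains $\beta(n-k)!$ tours, where $k$ and $\beta>0$ are fixed. We show that the best tour of a neighborhood can nevertheless be beaten by very few tours. For $1\le k\le n^{1/50}$ we construct a neighborhood, independent of the costs and searchable in time $2^{O(k)}n^{O(1)}$, whose best tour is beaten by at most $(n-k)!$ tours for every cost function. Thus one polynomial time step of local search, from any tour, gives a tour beaten by only an $n^{-\Omega(\log n)}$ fraction of all tours. The neighborhood has a linear programming formulation of size $2^{O(k)}n^{O(1)}$. We prove, with no complexity assumption, that size $2^{\Omega(k)}$ is necessary for every neighborhood with this guarantee. For rational costs we also reduce the task to small ATSP instances. Combined with a recent subexponential algorithm, this gives a cost-dependent randomized polynomial time algorithm with fraction $n^{-\omega(\log n)}$.

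**Keywords:** ATSP, exponential neighborhoods, domination analysis, extended formulations.

## 1 Introduction, Terminology and Notation

An instance of the *Asymmetric Traveling Salesman Problem* (ATSP) assigns a real *cost* $c(e)$ to each arc $e$ of the complete digraph on $V=\{1,\dots,n\}$. A *tour* is a hamiltonian cycle, and the aim is to find a tour of least total cost. The *rank* of a tour is the number of tours strictly cheaper than it, so it lies between $0$ and $(n-1)!-1$.

Local search repeatedly replaces a tour by the best tour in its neighborhood. Following Deineko and Woeginger [4], a set $P$ of permutations of $V$ determines the *neighborhood*
$$N_P(T)=\{x_{\pi(1)}x_{\pi(2)}\dots x_{\pi(n)}x_{\pi(1)}:\ \pi\in P\}$$
of a tour $T=x_1x_2\dots x_nx_1$. In other words, we fix one set $F$ of tours before seeing the costs, and relabel it according to $T$. To *search* the neighborhood is to find its cheapest tour. The *assignment neighborhood* of Sarvanov and Doroshko [23] and Gutin [6] permutes the vertices in the even positions of $T$. It has $\lfloor n/2\rfloor!$ tours and is searched by solving an assignment problem.

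Large neighborhoods are attractive because their best tour is at least as good as many tours. Gutin and Yeo [10] showed that this way of counting has a limit. For fixed $k\ge1$ and $\beta>0$, a polynomial time searchable neighborhood cannot have $\beta(n-k)!$ tours unless NP $\subseteq$ P/poly. They contrasted this with algorithms that are free to adapt to the costs, which can match or beat $(n-2)!$ tours [9, 22]. This leaves open how good the best tour of a fixed neighborhood can be when it is compared with *all* tours.

Guarantees of this kind are the subject of domination analysis, introduced by Glover and Punnen [5]. Local optima of several classical neighborhoods for the symmetric TSP match or beat at least $(n-2)!/2$ tours [19]. For the ATSP, the strongest published guarantee we know for a deterministic polynomial time algorithm is rank $(1/2+o(1))(n-1)!$. It is due to Kühn and Osthus [13], who built on [8] and answered a question from [1]. For symmetric costs in $\{0,1\}$, Kühn, Osthus and Patel [14] obtained rank $6n^{-1/28}(n-1)!$. Random sampling gives rank $n^{-C}(n-1)!$ with high probability for any constant $C$. In the other direction, rank $\exp(-n^{\varepsilon})(n-1)!$ cannot be guaranteed in polynomial time unless P $=$ NP [7, 14].

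In Sections 2 and 3 we construct, for $1\le k\le n^{1/50}$, a neighborhood searchable in time $2^{O(k)}n^{O(1)}$ whose best tour always has rank at most $(n-k)!$. This is a fraction $(1+o(1))n^{1-k}$ of all tours. The search takes polynomial time when $k=O(\log n)$. Thus the quantity $(n-k)!$, which is out of reach as the number of tours a neighborhood contains, is attainable as a bound on the number of tours that beat it. The degree of the polynomial is large, and we make no practical claim.

A *formulation* of a set $F$ of tours is a system of linear equations and inequalities whose solution set maps linearly onto the convex hull of the incidence vectors of $F$. Its *size* is the number of inequalities. Our neighborhood has a formulation of size $2^{O(k)}n^{O(1)}$. In Section 4 we show that the dependence on $k$ is optimal. Hence the best rank attainable by neighborhoods with formulations of polynomial size is $(n-\Theta(\log n))!$.

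In Section 5 we turn to algorithms that may adapt to rational costs. We reduce the task of reaching rank $(n-k)!$ to ATSP instances with slightly more than $O(k)$ vertices. A recent preprint of Jabal Ameli, Mohrin, Nederlof and Wang [11] then yields a randomized polynomial time algorithm with $k=\omega(\log n)$. Nothing else in the paper depends on [11].

We use several known ideas. The neighborhood combines the assignment neighborhood with color coding [2]. Splitting coordinates into buckets in order to meet every large halfspace appears, for the Boolean cube, in Rabani and Shpilka [20]. The choice of the core in Lemma 3.2 is the standard passage to a spread family [3, 15]. The idea of fixing cheap arcs and completing them at random appears in [14].

A *forest* is a set $S$ of arcs that form vertex-disjoint directed paths. We write $V(S)$ for the set of vertices on these paths, and we assume that the paths are listed in some specified order. Except in Theorems 4.1 and 5.2, we have $1\le k\le n^{1/50}$ and put
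$$L=\lceil n^{1/50}\rceil,\qquad K=100k .$$
We assume that $n$ is large, since for bounded $n$ the set of all tours will do. All asymptotic estimates are uniform in $k$ and in the costs.

## 2 The Neighborhood and Its Search

Call a random ordering of a finite set *12-uniform* if its entries in any 12 positions have the same joint distribution as those of a uniformly random ordering. The following lemma uses the method of Koller and Megiddo [12].

**Lemma 2.1** *For a set $U$ of $N\ge12$ elements, one can construct in time $N^{O(1)}$ a set $\Pi(U)$ of at most $N^{24}$ orderings that supports a 12-uniform ordering.*

**Proof:** For $N=12$ take all orderings. Inserting a new element at a uniformly random position preserves 12-uniformity. This property is a system of at most $N^{24}$ linear equations in the nonnegative probabilities of the orderings. After each insertion, compute a basic feasible solution on the current set of orderings and keep only its support. $\square$

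Let $0\le s\le13K$ be such that $n-s$ is even, and place the positions $1,\dots,n-s$ around a cycle. The even positions are *slots*, and the two positions next to a slot are its *ends*. Divide the slots into $L^3$ runs of consecutive slots whose lengths differ by at most one. A *block* consists of the slots of one run and their ends. Every block has $(1+o(1))n/(2L^3)$ slots. An end shared by two blocks is a *border*.

A *frame* is a pair $(Z,\pi)$, where $Z=\{is+1,\dots,is+s\}$ for some $0\le i\le 2s$ and $\pi\in\Pi(V\setminus Z)$. We denote the elements of $Z$ by $z_1,\dots,z_s$. A forest $S$ with $s$ arcs *fits* the frame if $V(S)\cap Z=\emptyset$ and $\pi$ places the vertices of $V(S)$ in distinct blocks and away from the borders. In that case, number the heads of the arcs of $S$ as $h_1,\dots,h_s$, following the paths in their listed order, and proceed as follows.

1. In $\pi$, replace each $h_j$ by $z_j$. This gives an ordering of $V'=V\setminus\{h_1,\dots,h_s\}$.
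2. Within each block, permute the occupants of the slots arbitrarily.
3. Read the ordering as a cycle, and replace the first vertex of each path of $S$ by the whole path.

Any tour obtained in this way, from any frame that $S$ fits, is a *completion* of $S$. There are polynomially many frames, and Step 2 is an assignment problem in each block. So a cheapest completion of a given forest can be found in polynomial time.

Let $F_{n,k}$ consist of the tour $12\dots n1$ and all completions of all forests with $s\le K+1$ arcs, $n-s$ even. This set depends only on $n$ and $k$. Let $N_k(T)$ be the corresponding neighborhood of $T$. Note that $T\in N_k(T)$.

**Theorem 2.2** *The neighborhood $N_k(T)$ can be searched in time $2^{O(k)}n^{O(1)}$, and it has a formulation of size $2^{O(k)}n^{O(1)}$.*

**Proof:** It suffices to consider $F_{n,k}$. Fix $s$ and a frame. By [18], we can construct in time $2^{O(s)}n^{O(1)}$ a family of colorings of the blocks with $2s+1$ colors such that any $2s+1$ blocks receive distinct colors in some member of the family. Fix one coloring $\chi$. A vertex that $\pi$ does not place at a border inherits the color of its block.

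For a color $t$, let $D_t$ be the collection of arc sets obtained by permuting the slot occupants in each block of color $t$ and taking the paths through these blocks. For a vertex $v$ of color $t$, define $D'_t(v,j)$ in the same way after replacing $v$ by $z_j$. For a vertex $u$ of color $t$, obtain $D''_t(u,v)$ from $D_t$ by making the arc that leaves $u$ leave $v$ instead.

We build an acyclic network with a sink and with nodes $(C,j)$ and $(C,j,u,v)$. Here $C$ is the set of colors used so far and $j\le s$ is the number of arcs chosen. The pair $u,v$ records the first and last vertices of an unfinished path. The source is $(\emptyset,0)$. Each link is labeled by a collection of arc sets.

- For $j<s$ and vertices $u,v$ with distinct colors outside $C$, a link goes from $(C,j)$ to $(C\cup\{\chi(u),\chi(v)\},j+1,u,v)$. It contributes the arc $(u,v)$ and a member of $D'_{\chi(v)}(v,j+1)$.
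- For $j<s$ and $\chi(v')\notin C$, a link goes from $(C,j,u,v)$ to $(C\cup\{\chi(v')\},j+1,u,v')$. It contributes $(v,v')$ and a member of $D'_{\chi(v')}(v',j+1)$.
- A link from $(C,j,u,v)$ to $(C,j)$ contributes a member of $D''_{\chi(u)}(u,v)$.
- A link from $(C,s)$ to the sink contributes a member of $D_t$ for each $t\notin C$.

Take a route from source to sink and choose a contribution for each of its links. The tours so obtained are exactly the completions, in this frame, of the forests with $s$ arcs whose vertices have distinct colors. Identify the sources, and also the sinks, over all choices of $s$, frame and coloring. Add one link for the tour $12\dots n1$. The resulting network has $2^{O(k)}n^{O(1)}$ links and generates exactly $F_{n,k}$.

The cheapest contribution of a link is found by solving assignment problems. A shortest route then gives the best tour.

For the formulation we use a flow, as in [16]. The convex hull of the contributions of a link is an affine image of a product of assignment polytopes. Take a unit flow from source to sink, and give each link its own assignment variables, with row and column sums equal to the flow on that link. Decomposing the flow into routes shows that the sum of the images ranges over the convex hull of $F_{n,k}$. $\square$

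## 3 Upper Bounds on the Rank

We show first that a large family of tours has a subfamily with a small common core, outside which the arc frequencies are nearly uniform. We then show that random completions can imitate such frequencies while favoring the cheap arcs. We need the following standard form of Azuma's inequality, see [17].

**Lemma 3.1** *Let $f$ depend only on the entries in $j$ given positions of a uniformly random ordering. Suppose that $f$ changes by at most $D$ when two elements exchange places. Then $\Pr(|f-\mathbb Ef|\ge x)\le2\exp(-x^2/(2jD^2))$.*

**Lemma 3.2** *Let $\mathcal A$ be a family of more than $(n-k)!$ tours. There is a forest $S_0$ with fewer than $K$ arcs such that the family $\mathcal A_0$ of tours in $\mathcal A$ containing $S_0$ is nonempty and has the following properties. Let $y(e)$ be the fraction of $\mathcal A_0$ containing $e$ if $e\notin S_0$, and let $y$ be zero on $S_0$ and on loops.*

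*(a) $y(e)\le L/n$ for every $e$.*

*(b) There is a set $Y_0\supseteq V(S_0)$ of at most $L^{22}/2$ vertices such that, for every $u\notin Y_0$,*
$$\sum_v|y(u,v)-1/n|\le L^{-10}\quad\text{and}\quad\sum_v|y(v,u)-1/n|\le L^{-10}.$$

**Proof:** Choose $S_0$ maximal among the sets of at most $K$ arcs that lie in at least $|\mathcal A|(L/n)^{|S_0|}$ tours of $\mathcal A$. It is a forest, since it is a proper subset of a tour. We have $|\mathcal A|>n!/n^k$, and a forest with $K$ arcs lies in $(n-1-K)!\le(n-1)!(2/n)^K$ tours. So $|S_0|=K$ would give $(L/2)^{100}<n$, which is false. Hence $|S_0|<K$, and maximality gives (a). Also $|\mathcal A_0|\ge n!\,n^{-k-K}$.

Put $\eta=L^{-10}$. Let $U$ be the set of vertices $u\notin V(S_0)$ that violate the first inequality of (b), and suppose that $j=|U|>0$. For each $u\in U$ there is a set $B_u$ with
$$\sum_{v\in B_u}y(u,v)>|B_u|/n+\eta/2.$$
For a permutation $\tau$ of $V$, let $f(\tau)$ count the vertices $u\in U$ with $\tau(u)\in B_u$. Let $\mu$ be the mean of $f$ over all permutations.

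Identify each tour with its successor function. The mean of $f$ over $\mathcal A_0$ is then at least $\mu+\eta j/2$. Since $0\le f\le j$, at least an $\eta/4$ fraction of $\mathcal A_0$ has $f\ge\mu+\eta j/4$. By Lemma 3.1 with $D=2$,
$$(\eta/4)\,n^{-k-K}\le2\exp(-\eta^2j/128).$$
Thus $j=O(L^{21}\log n)$. Reversing all arcs gives the same bound for the second inequality, and (b) follows. $\square$

**Lemma 3.3** *Let $\Lambda\ge1$ and $\rho\le1/20$. Let $G$ be an $m\times m$ matrix with entries in $[0,\Lambda/m]$ whose row and column sums are within $\rho$ of $1$. Suppose that at most $m^2/(100\Lambda)$ entries are smaller than $1/(8m)$. Then there is a doubly stochastic matrix $G'$ with $|G'-G|\le20\rho\,G$ entrywise.*

**Proof:** View $G$ as a weighted bipartite graph on its rows and columns. We claim that every set $U$ of at most $m$ nodes is joined to its complement by weight at least $|U|/20$.

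If $|U|\le m/(4\Lambda)$, each node of $U$ has weight at most $1/4$ inside $U$, and the claim follows. Otherwise let $U$ have $p$ rows and $q$ columns. The cut contains $p(m-q)+q(m-p)\ge m|U|/2$ entries. At most $m|U|/25$ of them are smaller than $1/(8m)$, so the claim holds again.

Give each row a supply equal to $1$ minus its sum, and each column a demand equal to $1$ minus its sum. Total supply equals total demand. The net supply of any set $U$ has absolute value at most $\rho\min\{|U|,2m-|U|\}$. By the claim and the max-flow min-cut theorem, there is a flow meeting these requirements that uses each edge, in either direction, to at most $20\rho$ times its weight. Add this flow to $G$. $\square$

The next lemma is the main step. It uses the blocks of Section 2 for a fixed $s$.

**Lemma 3.4** *Let $X\subseteq Y\subseteq V'$, where $|V'|=n-s$, $|X|\le26K$ and $|Y|\le L^{22}$. Let $a$ and $b$ be $V'\times V'$ matrices with entries in $[0,L^3]$ that vanish on the diagonal and on $X\times X$. Suppose that*

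*(i) $a\ge b/2$ entrywise;*

*(ii) every row and column of $a$ and of $b$ has mean $1+O(L^{-2})$;*

*(iii) for $v\notin Y$, the mean of $|b-1|$ is $O(L^{-10})$ both in row $v$ and in column $v$.*

*Let $\sigma$ be a 12-uniform ordering of $V'$. Then there is a random cycle $H$ through $V'$ such that, uniformly in $u\ne v$,*
$$\Pr\big((u,v)\in H\big)=(1+o(1))\,\frac{a(u,v)+b(u,v)}{2n}.$$
*Moreover, $H$ always arises by permuting slot occupants within blocks in a value of $\sigma$ that places the elements of $X$ in distinct blocks and away from the borders.*

**Proof:** Put
$$g(p,v,q)=\begin{cases}a(p,v)\,b(v,q)&\text{if }q\notin Y,\\ b(p,v)\,b(v,q)&\text{if }q\in Y.\end{cases}$$
To a block with $m$ slots we attach an $m\times m$ matrix $G$. Its rows correspond to the slot occupants and its columns to the slots. For an occupant $v$ and a slot whose ends hold $p$ and $q$, in this order, the entry is $g(p,v,q)/m$. All entries are at most $L^6/m$. Call $\sigma$ *good* if the following hold.

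(G1) The elements of $X$ lie in distinct blocks and away from the borders.

(G2) No slot has elements of $Y$ at both ends.

(G3) In every block, all row and column sums of $G$ are within $1/L$ of $1$.

(G4) In every block, at most $m^2/(100L^6)$ entries of $G$ are smaller than $1/(8m)$.

A *pin* prescribes three distinct elements: the occupants $p,q$ of the ends of a slot, neither end being a border, and the occupant $v$ of some slot of the same block. We require that at most one of $p,v,q$ lies in $X$, and that at most one of $p,q$ lies in $Y$. We claim that $\sigma$ is good with probability $1-o(1)$, both unconditionally and conditionally on any pin. The estimates below cover both cases.

A union bound over elements and pairs of elements of $X$ shows that (G1) fails with probability $O(KL^3/n+K^2/L^3)=o(1)$. A union bound over slots shows that (G2) fails with probability $O(|Y|^2/n)=O(L^{44}/n)=o(1)$.

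For (G3), consider first a column sum, and condition also on the occupants $p,q$ of the ends of its slot. In view of (G2), we may assume that they are not both in $Y$. By (ii) and (iii), the mean of $g(p,v,q)$ over $v\in V'$ is
$$1+O(L^{-2})+O(L^3L^{-10}).$$
Here we apply (iii) to column $q$ if $q\notin Y$, and to row $p$ otherwise. For a row sum, condition instead on the occupant $v$. By (ii), the mean of $g(p,v,q)$ over all $p,q$ is
$$1+O(L^{-2})+O(L^6|Y|/n).$$
At most five positions are prescribed, and they alter the expected sum by $O(L^6/m)$. So in both cases the conditional expectation of the sum is $1+O(L^{-2})$.

The fourth central moment of the sum is a combination of terms that involve at most 12 positions each, including the prescribed ones. It is therefore the same as for a uniformly random ordering. For such an ordering, Lemma 3.1 applies to the unprescribed positions with $j\le m+1$ and $D=4L^6/m$. Integrating its tail bound gives a fourth central moment of $O(L^{24}/m^2)$. Hence the sum differs from its expectation by more than $1/(2L)$ with probability $O(L^{28}/m^2)=O(L^{34}/n^2)$. There are at most $n$ sums, so the probability that (G2) holds and (G3) fails is $o(1)$.

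For (G4), note that by (i) the inequality $g(p,v,q)<1/8$ forces $b(p,v)<1/2$ or $b(v,q)<1/2$. By (iii), the proportion of entries of $b$ below $1/2$ is $O(L^{-10}+|Y|/n)=O(L^{-10})$. Only $O(m)$ entries of $G$ involve a pinned position. So the expected number of small entries in a block is $O(m^2L^{-10})$. By Markov's inequality, (G4) fails in one of the $L^3$ blocks with probability $O(1/L)$. This proves the claim.

Now draw $\sigma$ conditionally on being good. In each block, Lemma 3.3 gives a doubly stochastic matrix $G'$ whose entries are $1+o(1)$ times those of $G$. By Birkhoff's theorem, we can permute the slot occupants at random so that each occupant goes to each slot with the probability given by $G'$. Let $H$ be the resulting cycle.

Consider the probability that $(u,v)\in H$ with $v$ in a slot. We sum over the block, the slot that receives $v$, the slot that $v$ occupies in $\sigma$, and the vertex $q$ that follows $v$ in $H$. Each prescription of three positions has probability $(1+o(1))n^{-3}$. The probability in question is thus at most
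$$(1+o(1))\sum_{\text{blocks}}m^2\cdot n^{-3}\sum_{q\ne u,v}\frac{g(u,v,q)}m=(1+o(1))\frac{a(u,v)}{2n}.\tag{1}$$
Here we used $\sum m=(1+o(1))n/2$ and $\sum_{q\ne u,v}g(u,v,q)=(1+o(1))\,n\,a(u,v)$. The latter follows from (i), (ii) and $L^3|Y|=o(n)$, and it remains true if we sum only over $q\notin Y$.

For a matching lower bound we may assume that $a(u,v)>0$, so $u$ and $v$ are not both in $X$. Keep only the terms in which $q\notin Y$ and the receiving slot has no end at a border. This loses a fraction $o(1)$ of the sum. Each remaining prescription is a pin, so the claim shows that (1) is also a lower bound.

The probability that $(u,v)\in H$ with $u$ in a slot is found in the same way, by summing over the vertex $p$ that precedes $u$. We have $\sum_{p\ne u,v}g(p,u,v)=(1+o(1))\,n\,b(u,v)$, also when the sum is restricted to $p\notin Y$. So this probability is $(1+o(1))b(u,v)/(2n)$. Adding the two probabilities proves the lemma. $\square$

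We now normalize the costs. Let $x$ minimize $\sum_ec(e)x(e)$ over the doubly stochastic matrices with zero diagonal and entries at most $L^3/n$. By linear programming duality, we can subtract numbers $\alpha_u+\beta_v$ from the costs $c(u,v)$ so that afterwards
$$c(e)<0\ \Rightarrow\ x(e)=L^3/n,\qquad c(e)>0\ \Rightarrow\ x(e)=0.\tag{2}$$
This changes the costs of all tours by the same amount, so we assume (2) from now on. Let $w(e)=\max\{-c(e),0\}$. By (2), each vertex is incident with at most $2n/L^3$ arcs of negative cost. It is also the tail of at least $n/L^3$ arcs of nonpositive cost.

Call a forest $S$ *leading* if it has at most $13K$ arcs, all of nonpositive cost, $n-|S|$ is even, and $w(S)\ge w(S')$ for every forest $S'$ with at most $K$ arcs. The parity condition is harmless. To any forest with $O(K)$ arcs we can add a vertex-disjoint arc of nonpositive cost.

**Theorem 3.5** *A cheapest completion of a leading forest has rank at most $(n-k)!$.*

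**Proof:** Let $S$ be a leading forest with $s$ arcs, and let $\mathcal A$ be any family of more than $(n-k)!$ tours. We show that $S$ has a completion that costs no more than some tour of $\mathcal A$. In particular, the tours that beat a cheapest completion cannot form such a family.

Take $S_0,\mathcal A_0,y,Y_0$ from Lemma 3.2. Put $\hat y(e)=x(e)$ if $e$ has the same tail or the same head as an arc of $S_0$, and $\hat y(e)=y(e)$ otherwise. The entries of $\hat y$ are at most $L^3/n$, and its row and column sums are $1+O(KL^3/n)$. By (2), we have $\hat y(e)\le y(e)$ whenever $c(e)>0$.

Since $|V(S)|\le2s$, one of the $2s+1$ choices of $Z$ avoids $V(S)$. Fix it. Take a 12-uniform ordering supported on $\Pi(V\setminus Z)$, and apply Step 1 of Section 2 to it. This gives a 12-uniform ordering $\sigma$ of $V'$. Let $X$ consist of $Z$ and the first vertices of the paths of $S$. The forest $S$ fits the frame exactly when $\sigma$ places $X$ in distinct blocks and away from the borders.

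For $u\in V'$, let $\bar u$ be the last vertex of the path of $S$ that starts at $u$, or $u$ itself if there is no such path. For distinct $u,v\in V'$ that are not both in $X$, put
$$b(u,v)=n\,\hat y(\bar u,v),\qquad a(u,v)=\tfrac12\big(b(u,v)+n\,x(\bar u,v)\big).$$
Let all other entries be zero, and let $E$ be the set of arcs $(\bar u,v)$ that occur in these formulas. Every arc with no end in $V(S)\cup Z$ belongs to $E$.

Put $Y=X\cup(Y_0\cap V')$. Condition (i) of Lemma 3.4 is clear. Each row or column of $a$ or $b$ arises from one of $n(\hat y+x)/2$ or $n\hat y$ by deleting or changing $O(K)$ entries. This gives (ii). For $v\notin Y$, row $v$ and column $v$ of $b$ arise in the same way from those of $ny$. So Lemma 3.2(b) gives (iii).

Apply Lemma 3.4 and expand the paths of $S$. We obtain a random completion $H$ of $S$ that uses only arcs of $S\cup E$ and satisfies
$$\Pr(e\in H)=(1+o(1))\,\frac{3\hat y(e)+x(e)}4\qquad(e\in E).$$
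If $c(e)>0$, this probability is at most $y(e)$. If $c(e)<0$, it is at least $(1-o(1))L^3/(4n)\ge L/n\ge y(e)$. Therefore
$$\mathbb E\,c(H)\le-w(S)+\sum_{e\in E}y(e)c(e)\le-w(S)+\sum_ey(e)c(e)+\sum_{e\notin E}y(e)w(e).\tag{3}$$

Let $e^*$ maximize $w(e)$ subject to $y(e)>0$. Then $S_0\cup\{e^*\}$ lies in a tour, so it is a forest with at most $K$ arcs. Since $S$ is leading,
$$w(S)\ge w(S_0)+w(e^*)\ge-c(S_0)+w(e^*).$$
Every arc outside $E$ meets one of the at most $3s$ vertices of $V(S)\cup Z$. Hence
$$\sum_{e\notin E}y(e)w(e)\le3s\cdot\frac{2n}{L^3}\cdot\frac Ln\cdot w(e^*)\le w(e^*).$$
Substituting in (3) gives $\mathbb E\,c(H)\le c(S_0)+\sum_ey(e)c(e)$. The right-hand side is the average cost of the tours of $\mathcal A_0$, which completes the proof. $\square$

**Theorem 3.6** *Let $1\le k\le n^{1/50}$. For every cost function and every tour $T$, the best tour of $N_k(T)$ has rank at most $(n-k)!$. It can be found in time $2^{O(k)}n^{O(1)}$.*

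**Proof:** After relabeling, $N_k(T)=F_{n,k}$. Take a forest of maximum $w$-weight among those with at most $K$ arcs. Delete its arcs of weight zero, and add one arc if the parity requires it. The result is a leading forest with at most $K+1$ arcs, so all its completions lie in $F_{n,k}$. Apply Theorems 3.5 and 2.2. $\square$

Taking $k$ to be a constant multiple of $\log n$, we obtain the following.

**Corollary 3.7** *For every constant $C$ there is a polynomial time searchable neighborhood whose best tour, for large $n$ and all costs, is beaten by at most an $n^{-C\log n}$ fraction of all tours. The same bound holds for each of its local optima.*

Since one set of tours serves all cost functions, the theorem also has a geometric form.

**Corollary 3.8** *For $1\le k\le n^{1/50}$, the convex hull of $F_{n,k}$ meets the convex hull of every family of more than $(n-k)!$ tours.*

**Proof:** Otherwise a separating hyperplane gives costs for which every tour of the family beats every tour of $F_{n,k}$. $\square$

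## 4 Lower Bounds for Neighborhoods

Rothvoss [21] proved that every formulation of the symmetric TSP polytope on $N$ vertices has size $2^{\Omega(N)}$. We use this to show that the size in Theorem 2.2 has the right dependence on $k$.

**Theorem 4.1** *Let $5\le k<n$, and let $F$ be a set of tours whose best member has rank at most $(n-k)!$ for every cost function. Then $|F|\ge(n-1)!/(n-k+1)!$, and every formulation of $F$ has size $2^{\Omega(k)}$.*

**Proof:** Let $Q$ be a path on $k-1$ vertices. Give its arcs cost $-1$ and all other arcs cost $0$. The $(n-k+1)!$ tours containing $Q$ beat all other tours, so one of them lies in $F$. There are $n!/(n-k+1)!$ such paths, and each tour contains $n$ of them. This gives the bound on $|F|$.

Fix a set $U$ of $k-1$ vertices and distinct $u,u'\in U$. Every tour has at most $k-2$ arcs inside $U$. Consider the face of the convex hull of $F$ on which equality holds, no arc inside $U$ enters $u$, and no arc inside $U$ leaves $u'$. By the first paragraph, the restrictions of its vertices to $U$ are exactly the hamiltonian paths of $U$ from $u$ to $u'$.

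Identifying $u$ with $u'$ and forgetting directions maps this face linearly onto the symmetric TSP polytope on $k-2$ vertices. Passing to a face or to a linear image does not increase the size of a formulation, so Rothvoss's theorem applies. $\square$

**Corollary 4.2** *Let $k=k(n)\le n^{1/50}$. Neighborhoods with formulations of polynomial size can guarantee that their best tour has rank at most $(n-k)!$ if and only if $k=O(\log n)$.*

The corollary covers the assignment neighborhood, and every neighborhood whose tours are the routes of an acyclic network of polynomial size. The bound on $|F|$ shows also that no neighborhood with polynomially many tours has the guarantee of Corollary 3.7.

## 5 Bounds for General Algorithms

In this section the costs are rational, and polynomial factors refer to the length of the input. An algorithm that may adapt to the costs needs to complete only one leading forest. We show that such a forest can be found by solving small instances.

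**Theorem 5.1** *Let $2\le d\le k\le n^{1/50}$, with $d$ an integer. Finding a tour of rank at most $(n-k)!$ reduces deterministically to solving $2^{O((k\log d)/d)}$ instances of the ATSP with $O(kd)$ vertices each. The reduction takes time $2^{O((k\log d)/d)}$ times a polynomial.*

**Proof:** The normalization (2) and a cheapest completion can be computed in polynomial time. By Theorem 3.5, it remains to find a leading forest.

Choose $3K$ vertex-disjoint arcs greedily, in order of nonincreasing $w$. Let $U$ be the set of their $6K$ ends, and call an arc *central* if it meets $U$. An arc that is not central weighs no more than any greedy arc. Moreover, a forest with at most $K$ arcs is vertex-disjoint from some greedy arc. By repeated exchange, some forest $S^*$ of maximum weight among those with at most $K$ arcs has only central arcs.

Each vertex of $U$ has two *ports*, one for its entering arcs and one for its leaving arcs. Number the ports $1,\dots,12K$. Consider positive integers $t_1,\dots,t_{12K}$ with $\sum_i(t_i-1)\le2K/d$. There are $2^{O((k\log d)/d)}$ such sequences.

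Given a sequence, define sets $R_1,R_2,\dots$ in turn. Let $R_i$ consist of the $dt_i$ vertices outside $U\cup R_1\cup\dots\cup R_{i-1}$ whose arcs at port $i$ are heaviest, with ties broken by label. The set $W=U\cup\bigcup_iR_i$ has $O(kd)$ vertices.

Form an ATSP instance on $W$ and one extra vertex. Give each central arc $e$ inside $W$ cost $-w(e)$, and give all other arcs cost $0$. The negative arcs of an optimal tour form a heaviest forest of central arcs inside $W$. It has at most $12K$ arcs. Keep the heaviest of these forests over all sequences.

We claim that its weight is at least $w(S^*)$. Choose each $t_i$ in turn as small as possible subject to $R_i\not\subseteq V(S^*)$. Then $R_i$ contains at least $d(t_i-1)$ vertices of $S^*$. The sets $R_i$ are disjoint, so $\sum_i(t_i-1)\le2K/d$, and this sequence is among those considered.

Any arc of $S^*$ with an end outside $W$ uses some port $i$ at its other end. Replace its outside end by a vertex of $R_i\setminus V(S^*)$. This does not decrease its weight. Different arcs use different ports, so they receive different new vertices. The result is a forest of central arcs inside $W$, which proves the claim. Adding one arc if the parity requires it gives a leading forest. $\square$

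Solving small instances cannot be avoided. The following padding argument is of the kind used by Gutin, Koller and Yeo [7].

**Theorem 5.2** *Let $5\le k<n$. The ATSP on $k-2$ vertices reduces, in time polynomial in $n$ and the input length, to finding a tour of rank at most $(n-k)!$ in one instance on $n$ vertices.*

**Proof:** Split one vertex into a vertex $u$ that keeps the leaving arcs and a vertex $u'$ that keeps the entering arcs. Subtract from every cost a number larger than twice the sum of the absolute values of the costs. Add $n-k+1$ vertices, and give all new arcs cost $0$. At least $(n-k+1)!$ tours contain a cheapest path from $u$ to $u'$ through the $k-1$ old vertices, and they beat all other tours. So every tour of rank at most $(n-k)!$ contains such a path. $\square$

Theorem 1.2 of [11] gives a randomized algorithm for the ATSP with $N$ vertices and integer costs. It finds an optimal tour with constant probability, in time $2^{O(N\log\log N/(\log N)^{1/36})}$ times a polynomial in the input length. This result implies the following.

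**Corollary 5.3** *Let $k=\lceil\log n\,(\log\log n)^{1/100}\rceil$. There is a randomized polynomial time algorithm that, for large $n$ and any rational costs, finds a tour of rank at most $(n-k)!$ with probability at least $1-2^{-n}$. Such a tour is beaten by an $n^{-\omega(\log n)}$ fraction of all tours.*

**Proof:** Apply Theorem 5.1 with $d=\lceil(\log k)^{1/72}\rceil+1$, and clear denominators in the small instances. Both their number and the exponential factor in the time needed for each are
$$2^{O(k\log\log k/(\log k)^{1/72})}=n^{o(1)}.$$
Only the instance identified in the proof of Theorem 5.1 has to be solved correctly. Running the algorithm of [11] $O(n)$ times on each instance, and keeping the best tour, gives the stated probability. $\square$

By Corollary 4.2, no neighborhood with a formulation of polynomial size matches this guarantee. We do not know whether a fixed neighborhood searched by other means can match it in polynomial time. We also leave open whether Theorem 3.6 extends to all $k\le n$.

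## References

[1] N. Alon, G. Gutin and M. Krivelevich, Algorithms with large domination ratio, J. Algorithms 50 (2004) 118–131.

[2] N. Alon, R. Yuster and U. Zwick, Color-coding, J. ACM 42 (1995) 844–856.

[3] R. Alweiss, S. Lovett, K. Wu and J. Zhang, Improved bounds for the sunflower lemma, Ann. of Math. 194 (2021) 795–815.

[4] V.G. Deineko and G.J. Woeginger, A study of exponential neighborhoods for the travelling salesman problem and for the quadratic assignment problem, Math. Program. 87 (2000) 519–542.

[5] F. Glover and A.P. Punnen, The travelling salesman problem: new solvable cases and linkages with the development of approximation algorithms, J. Oper. Res. Soc. 48 (1997) 502–510.

[6] G. Gutin, On an approach to solving the traveling salesman problem, In Proc. USSR Conference on System Research, Moscow, 184–185, 1984 (in Russian).

[7] G. Gutin, A. Koller and A. Yeo, Note on upper bounds for TSP domination number, Algorithmic Oper. Res. 1 (2006) 52–54.

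[8] G. Gutin and A. Yeo, TSP tour domination and Hamilton cycle decompositions of regular digraphs, Oper. Res. Lett. 28 (2001) 107–111.

[9] G. Gutin and A. Yeo, Polynomial approximation algorithms for the TSP and the QAP with a factorial domination number, Discrete Appl. Math. 119 (2002) 107–116.

[10] G. Gutin and A. Yeo, Upper bounds on ATSP neighborhood size, Discrete Appl. Math. 129 (2003) 533–538.

[11] A. Jabal Ameli, N. Mohrin, J. Nederlof and S. Wang, A subexponential-time algorithm for the traveling salesperson problem, arXiv:2612.27184, 2026.

[12] D. Koller and N. Megiddo, Constructing small sample spaces satisfying given constraints, SIAM J. Discrete Math. 7 (1994) 260–274.

[13] D. Kühn and D. Osthus, Hamilton decompositions of regular expanders: a proof of Kelly's conjecture for large tournaments, Adv. Math. 237 (2013) 62–146.

[14] D. Kühn, D. Osthus and V. Patel, A domination algorithm for {0,1}-instances of the travelling salesman problem, Random Structures Algorithms 48 (2016) 427–453.

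[15] A. Kupavskii and D. Zakharov, Spread approximations for forbidden intersections problems, Adv. Math. 445 (2024) 109653.

[16] R.K. Martin, R.L. Rardin and B.A. Campbell, Polyhedral characterization of discrete dynamic programming, Oper. Res. 38 (1990) 127–138.

[17] C. McDiarmid, On the method of bounded differences, In Surveys in Combinatorics 1989, Cambridge Univ. Press, 148–188, 1989.

[18] M. Naor, L.J. Schulman and A. Srinivasan, Splitters and near-optimal derandomization, In Proc. 36th IEEE Symp. on Foundations of Computer Science, 182–191, 1995.

[19] A.P. Punnen, F. Margot and S. Kabadi, TSP heuristics: domination analysis and complexity, Algorithmica 35 (2003) 111–127.

[20] Y. Rabani and A. Shpilka, Explicit construction of a small ε-net for linear threshold functions, SIAM J. Comput. 39 (2010) 3501–3520.

[21] T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM 64 (2017), Article 41.

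[22] V.I. Sarvanov, The mean value of the functional of the assignment problem, Vestsi Akad. Navuk BSSR Ser. Fiz.-Mat. Navuk no. 2 (1976) 111–114 (in Russian).

[23] V.I. Sarvanov and N.N. Doroshko, Approximate solution of the traveling salesman problem by a local algorithm with scanning neighbourhoods of factorial cardinality in cubic time, In Software: Algorithms and Programs, Math. Institute of Belorussian Acad. of Sci., Minsk, no. 31, 11–13, 1981 (in Russian).
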